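# The Measurement Complexity of Certified Spike-and-Slab Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recent algorithms sample the spike-and-slab posterior of a $k$-sparse linear regression in polynomial time from $n\ll d$ measurements. They are correct on most datasets drawn from a model, but give no warning on the others. We study *certified* samplers, which may abstain but must not be wrong on any input. Every exact sampler with a time limit is of this kind.

For Gaussian designs, we determine up to logarithmic factors how many measurements certified sampling needs in two basic regimes. With a diffuse Gaussian or Laplace slab the answer is $d$, even when $k=1$. Hence no sublinear-measurement sampler for these priors can be made exact or equipped with a reliable diagnostic. With a Laplace slab on the scale of the Lasso penalty, and $k\le\sqrt d$, the answer is $k^{3/2}$. Our sampler then works for every $k$-sparse signal, well below the $k^2$ measurements believed necessary to certify restricted isometry. The algorithms are unconditional. The lower bounds assume the bipartite planted clique conjecture, and they also apply to certifying the marginal likelihood or the optimum of best subset selection.

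## 1 Introduction

In Bayesian sparse linear regression, one observes a design $X\in\mathbb R^{n\times d}$ and responses
$$y=X\theta^\star+\xi,\qquad \xi\sim\mathcal N(0,I_n).\tag{1}$$
Uncertainty about which variables matter is described by samples from the posterior
$$\pi(d\theta\mid X,y)\propto e^{\ell(\theta)}\,\pi(d\theta),\qquad \ell(\theta):=-\tfrac12\|y-X\theta\|^2 .\tag{2}$$
The standard prior for this purpose is the spike-and-slab prior
$$\pi:=\big((1-q)\delta_0+q\mu\big)^{\otimes d}.\tag{3}$$
We take the slab $\mu$ to be $\mathcal N(0,\lambda^{-2})$ or the Laplace density $\frac\lambda2e^{-\lambda|t|}$. Thus $1/\lambda$ is the signal-to-noise ratio under the prior.

Kumar, Sarkar, Tian and Zhu [KSTZ25] showed how to sample (2) in polynomial time from $k^3\,\mathrm{polylog}(d)$ Gaussian measurements, where $k=qd$. (Their noise level $\sigma$ is our $\lambda$.) For the Gaussian slab, the exponent has since been lowered to $3/2$ [KSTZ26] and then to $1$ [LXC26].

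As [KSTZ25] point out, such a guarantee contains two failure probabilities. One belongs to the sampler's coins. The other belongs to the data: if the design is not a restricted isometry, or the signal is atypical, nothing is promised. An analyst holds a single dataset, and these theorems do not say whether it is a bad one. The Lasso is different in this respect, because convex duality proves on each input that the computed answer is right.

To ask the same of a sampler, we allow it to abstain by returning $\bot$. Call it **$\delta$-certified** if, for *every* input $(X,y)$ and every Borel set $E\subseteq\mathbb R^d$,
$$\mathbb P[\text{output}\in E]\le\pi(E\mid X,y)+\delta.\tag{4}$$
Its total variation error is then at most $\delta+\mathbb P[\bot]$, and the analyst can measure $\mathbb P[\bot]$ by rerunning it. Examples include any exact sampler stopped by a clock, and any Markov chain paired with a valid convergence test. This paper addresses the following question.

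> *How many measurements does a polynomial-time certified spike-and-slab sampler need in order to answer on typical data?*

### 1.1 Our results

Typical data will mean that $X$ has i.i.d. $\mathcal N(0,\frac1n)$ entries. The lower bounds take $n\ge d^{\Omega(1)}$ and assume the bipartite planted clique conjecture of Brennan and Bresler (Conjecture 1).

**Diffuse slabs.** In the model of [KSTZ25], sparsity gives a certified sampler essentially no help.

**Theorem 1** (informal, see Corollary 1, Theorem 4). *Let $\theta^\star\sim\pi$ with $q=k/d$ and $k\ge1$. Let the slab be Gaussian or Laplace, with $d^{-O(1)}\le\lambda\le\log^{-2}d$.*

1. *If $n=\Omega(d\log^2d)$, there is a polynomial-time $\delta$-certified sampler that abstains with probability $o(1)$.*
2. *If $k\,\mathrm{polylog}(d)\le n\le d/\mathrm{polylog}(d)$, then under Conjecture 1, every polynomial-time $\delta$-certified sampler abstains with probability at least $1-2\delta-o(1)$.*

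The first part is essentially the method of [MW24], and the second part is new. In particular, every exact sampler takes superpolynomial time on almost all data from the model, in a range where approximate sampling is known to be easy. The same reduction shows that efficiently certified bounds on the log marginal likelihood, or on the best subset objective, are off by $n/\mathrm{polylog}(d)$ (Corollary 2).

**Lasso-scale slabs.** The obstruction disappears for another standard choice of prior.

**Theorem 2** (informal, see Theorems 3, 4). *Let the slab be Laplace with $2\sqrt{\log d}\le\lambda=O(\sqrt{\log d})$, and let $d^{-O(1)}\le q\le1/d$.*

1. *There is a polynomial-time $\delta$-certified sampler that abstains with probability at most $\delta$, for every $k$-sparse $\theta^\star$, whenever $n\ge k^{3/2}\,\mathrm{polylog}(d/\delta)$.*
2. *If $k\le\sqrt d$ and $n\le k^{3/2}/\mathrm{polylog}(d)$, then under Conjecture 1, there is a $k$-sparse $\theta^\star$ on which every polynomial-time $\delta$-certified sampler abstains with probability at least $1-2\delta-o(1)$.*

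For $q=d^{-2}$ and $\lambda=2\sqrt{\log d}$, this prior belongs to the class for which [CSV15] prove contraction at the rate $k\log d$. Our sampler needs no minimum signal strength, does not know $k$, and does not assume that the signal comes from the prior.

The formal theorems cover intermediate $\lambda$ through the quantity $M\approx k+de^{-\lambda^2/2}$. Certified sampling is possible above $\min(M^{3/2},d)$ measurements and hard below $\min(M^{3/2},\sqrt{Md})$. The exponents match when $M\le\sqrt d$ and when $M\approx d$. We leave the range in between open.

### 1.2 Overview of approach

**Splitting off a core.** As in [KSTZ25], we run a sparse recovery algorithm and then correct a proposal by rejection. Greedy selection finds a set $T$ of $m\approx k$ columns whose residual has correlation below $\lambda$ with every column. The Gram matrix of $T$ can be inspected directly. When it is close to the identity, the posterior restricted to $T$ is easy to sample.

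**Bounding everything else.** We must rule out hidden posterior mass on coefficients $w$ outside $T$, without knowing that $\|Xw\|\approx\|w\|$. The Laplace tail charges $w$ a price of order $\|w\|_1$. For a log-concave prior, the Lasso dual certificate would finish the argument. The spike destroys convexity, and $w$ can profit by switching core variables on and off. Up to logarithms, this profit is at most $\min(m,\|X_T^\top Xw\|^2)$.

The key observation is that outside columns, *after projection onto the core*, have pairwise inner products of order only $\sqrt m/n$. This is checkable. It bounds the profit by
$$\min\Big(m,\ \frac{\sqrt m}{n}\|w\|_1^2\Big)\le\sqrt{\frac{m^{3/2}}{n}}\,\|w\|_1,$$
which is below the price once $n\gg m^{3/2}$.

**Planting a sparse twin.** Conversely, let $T$ consist of $m$ columns whose correlation with the residual exceeds $\lambda$. Adding $X_T\mathbf 1$ to the fit improves the likelihood by more than the slab penalty. The posterior declines to do so only because the spike charges about $\log d$ per variable.

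We hide a biclique in the other columns so that $X_T\mathbf 1$ acquires a second representation, with almost the same $\ell_1$ norm but far fewer variables. This uses the incidence matrix of a projective plane. Subtracting a constant makes it a multiple of an orthogonal matrix, so it preserves Gaussian noise. It also maps a small set of lines to a constant vector plus a sparse one. The twin captures almost all of the posterior, yet the data look typical to every efficient algorithm.

### 1.3 Related work

**Posterior sampling.** The guarantees of [YWJ16, KSTZ25, KSTZ26, LXC26] rest on assumptions about the design and signal that the algorithms do not verify. The exponent $3/2$ in [KSTZ26] concerns uncertified sampling with a Gaussian slab, and we know of no formal connection to ours. The decomposition in Lemma 1 is due to Montanari and Wu [MW24], and for spin systems to Bauerschmidt and Bodineau [BB19]. The vector $u_1$ in our algorithm is the dual certificate of Fuchs [Fuc04].

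**Exact and certified sampling.** Definition (4) is a sampling analogue of an errorless heuristic [BT06]. Exact sampling for variable selection goes back at least to [HD02]. Convergence diagnostics are hard for worst-case chains [BBM11], whereas our lower bounds concern typical data and arbitrary algorithms. Certifiable sampling for the Sherrington–Kirkpatrick model is discussed in [DHMR26].

**Hardness of certification.** Evidence that restricted isometry cannot be certified below $k^2$ measurements appears in [WBP16, DKWB21]. Theorem 2 shows that this alone does not obstruct certified sampling. We use the quiet planting strategy of [BKW20]. The idea of rotating a planted biclique by a centered incidence matrix is due to Brennan and Bresler [BB20], who used it for robust estimation problems. The practical gap between finding and certifying a best subset was observed in [BKM16].

## 2 Preliminaries

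### 2.1 Notation

The columns of $X$ are $x_j$. The submatrix with columns in $T$ is $X_T$, and $P_T$ projects onto their span. We write $\|\cdot\|$ for the Euclidean or operator norm and $\mathrm{nnz}$ for the number of nonzero entries. We say $X$ is $(\eta,s)$-RIP if $\|X_T^\top X_T-I\|\le\eta$ whenever $|T|\le s$. The symbol $\pi$ also denotes the marginals of (3), and $Z:=\int e^{\ell}\,d\pi$.

As in [KSTZ25], we use real arithmetic with unit-cost one-dimensional integration and sampling. Polynomial time means polynomial in $n$, $d$, $\log(1/\delta)$ and $\log(2+\|y\|)$.

### 2.2 The data model

**Model 1.** Fix a constant $A\ge4$. The prior is (3) with $d^{-A}\le q\le\frac12$ and $d^{-A}\le\lambda\le\sqrt{A\log d}$. The entries of $X$ are i.i.d. $\mathcal N(0,\frac1n)$, and $y$ follows (1) with $X,\xi,\theta^\star$ independent.

The law of the data is used only to measure the probability of abstaining. Condition (4) must hold on all inputs.

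### 2.3 Standard tools

**Fact 1** ([FR13, Theorem 9.2] and the Hanson–Wright inequality [Ver18]). *Let $t\ge1$. Each of the following holds with probability $1-2e^{-t}$.*

1. *If $s\log d+t\le n$, then $X$ is $\big(O(\sqrt{(s\log d+t)/n}),s\big)$-RIP.*
2. *If $H$ is fixed, symmetric and traceless, and $g\sim\mathcal N(0,I)$, then $|g^\top Hg|=O(\|H\|_F\sqrt t+\|H\|t)$.*

*Orthogonal matching pursuit* (OMP) starts from $T=\emptyset$. It repeatedly adds the index maximizing $|x_j^\top r|$, where $r=y-P_Ty$, and breaks ties by the smallest index.

**Fact 2** ([Zha11]; [FR13, Theorem 6.25]). *If $X$ is $(\frac1{10},13k)$-RIP and $y=X\theta+e$ with $\mathrm{nnz}(\theta)\le k$, then the residual after $12k$ steps of OMP has norm $O(\|e\|)$.*

**Fact 3** ([DCWY19], initialized by gradient descent). *Let $F:\mathbb R^p\to\mathbb R$ satisfy $\frac12I\preceq\nabla^2F\preceq I$. Given access to $F$ and $\nabla F$, one can sample the density $\propto e^{-F}$ within total variation $\delta$ in time $\mathrm{poly}\big(p,\log\frac1\delta,\log(2+\|\nabla F(0)\|)\big)$.*

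We also use the Brascamp–Lieb inequality: an $\alpha$-strongly log-concave law satisfies $\mathrm{Var}(f)\le\alpha^{-1}\mathbb E\|\nabla f\|^2$.

### 2.4 Bipartite planted clique

Under the *null* hypothesis, $B\in\{\pm1\}^{m\times D}$ is uniform. Under the *planted* hypothesis, one also draws uniformly random sets $R$ of $\kappa$ rows and $S$ of $s$ columns, and sets all entries in $R\times S$ to $+1$.

**Conjecture 1** ([BB20]). *If $m$ and $D$ are polynomially related, $\kappa=o(\sqrt m)$ and $s=o(\sqrt D)$, then every randomized polynomial-time test distinguishes the two hypotheses with advantage $o(1)$.*

## 3 Certified sampling with a Laplace slab

Section 3.1 samples on a well-conditioned set of columns. Section 3.2 states the algorithm and proves (4). Section 3.3 shows that its tests pass under Model 1, and Section 3.4 combines these results.

### 3.1 Sampling on a core

For $T\subseteq[d]$, let $G:=X_T^\top X_T$. Let $\nu(d\vartheta)\propto e^{-\|y-X_T\vartheta\|^2/2}\pi(d\vartheta)$ be the posterior on $\mathbb R^T$ that uses only these columns, and let $\bar\vartheta$ be its mean. Set
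$$\beta:=\log\frac{2e}{q\min(1,\lambda)},\qquad V:=1+2\beta .$$

**Lemma 1.** *For either slab, suppose $\|G-I\|\le\frac1{4V}$. Then $\nu$ can be sampled within total variation $\delta$ in polynomial time, and*
$$\mathbb E_\nu\,e^{\langle h,\vartheta-\bar\vartheta\rangle}\le e^{V\|h\|^2}\quad\text{for all }h\in\mathbb R^T.\tag{5}$$

*Proof.* Let $\gamma:=1+\frac1{4V}$, and define
$$\Phi(t):=\log\int e^{tu-\gamma u^2/2}\mu(du),\qquad f(t):=\log\big(1-q+qe^{\Phi(t)}\big).$$
We first show that $0\le f''\le V$. The function $\Phi$ is even and convex, and $\Phi''\le1$ by Brascamp–Lieb. Hence $\Phi(t)\ge\Phi(0)+\Phi'(t)^2/2$. Also $e^{\Phi(0)}\ge\mu([-1,1])/e\ge\min(1,\lambda)/(2e)$.

Now $f''(t)$ is the variance of a mixture of an atom at zero and a law with mean $\Phi'(t)$ and variance at most $1$. The atom has weight at most $\min(1,e^{\beta-\Phi'(t)^2/2})$. Therefore
$$f''(t)\le1+\sup_{x\ge0}x\min(1,e^{\beta-x/2})=V .$$

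Let $J:=\gamma I-G$, so that $0\preceq J\preceq\frac1{2V}I$, and let $a:=X_T^\top y$. Draw $\vartheta\sim\nu$ and then $\phi\sim\mathcal N(J^{1/2}\vartheta,I)$. Given $\phi$, the coordinates of $\vartheta$ are independent, with means $f'(t_i)$ and variances $f''(t_i)$, where $t=a+J^{1/2}\phi$. The marginal of $\phi$ has potential $\frac12\|\phi\|^2-\sum_if(t_i)$, whose Hessian lies between $\frac12I$ and $I$. So we can sample $\phi$ by Fact 3, and then $\vartheta$ coordinatewise.

By the law of total variance and Brascamp–Lieb,
$$\mathrm{Var}_\nu\langle h,\vartheta\rangle\le V\|h\|^2+2\|J\|V^2\|h\|^2\le2V\|h\|^2 .$$
This holds for every vector $a$, and hence for every exponential tilt of $\nu$. Integrating twice gives (5). ∎

**Corollary 1.** *In Model 1 with either slab, if $n\ge Cd\log^2d$ for a constant $C=C(A)$, there is a polynomial-time $\delta$-certified sampler that abstains with probability at most $2e^{-d}$.*

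*Proof.* Test the hypothesis of Lemma 1 with $T=[d]$, and sample if it holds. Since $V=O(\log d)$, Fact 1 bounds the probability that the test fails. ∎

### 3.2 Certified rejection sampling

For the rest of Section 3, the slab is Laplace with $\lambda\ge1$, and $q\le1/d$. Fix $\epsilon\in(0,\frac1{10})$ and $\delta\in(0,\frac12)$, and set
$$L:=\lceil C_1\log(d/\delta)\rceil,\qquad m:=\big\lfloor(n/L^5)^{2/3}\big\rfloor .\tag{6}$$
Here $C_1=C_1(A,\epsilon)$ is a sufficiently large constant, so in particular $V,\lambda^2,\log\frac1q\le L$. Constants hidden by $O(\cdot)$ do not depend on $C_1$. We abstain if $m=0$. Otherwise $m/n\le m^{3/2}/n\le L^{-5}$.

Given $T$, write $\theta=(\vartheta,w)\in\mathbb R^T\times\mathbb R^{T^c}$, and define
$$Q(dw)\propto e^{(1-\epsilon)\lambda\|w\|_1}\pi(dw),\qquad \Lambda(\vartheta,w):=e^{\ell(\vartheta,w)-\ell(\vartheta,0)-(1-\epsilon)\lambda\|w\|_1}.$$
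The posterior is proportional to $\Lambda\cdot(\nu\otimes Q)$. The measure $Q$ is again a spike-and-slab product, with inclusion odds $q/(\epsilon(1-q))$. Hence $Q(\{0\})\ge e^{-2/\epsilon}$. Note also that $\Lambda(\vartheta,0)=1$.

**Algorithm 1.** All draws from $\nu$ use Lemma 1 with accuracy $e^{-L}$.

1. Run OMP until $\|X^\top r\|_\infty\le(1-4\epsilon)\lambda$, returning $\bot$ as soon as $|T|>m$. Write the final residual as $r=y-X_T\hat\vartheta$.
2. Let $\alpha:=\mathrm{tr}(G)/n$ and $H:=X_TX_T^\top-\alpha I_n$. Return $\bot$ unless
$$\|G-I\|\le\tfrac1{4V},\qquad \max_j\|x_j\|^2\le2,\tag{T1}$$
$$|x_i^\top Hx_j|\le L\sqrt m/n\quad\text{for all }i,j\notin T.\tag{T2}$$
3. Draw $\vartheta^0\sim\nu$. Let $u_1:=\lambda X_TG^{-1}\mathrm{sign}(\hat\vartheta)$ and $u_2:=X_T(\hat\vartheta-\vartheta^0)$. Return $\bot$ unless
$$|x_j^\top u_1|,\ |x_j^\top u_2|\le\epsilon\lambda\quad\text{for all }j\notin T.\tag{T3}$$
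4. Up to $L^2$ times, draw $(\vartheta,w)\sim\nu\otimes Q$ and return it with probability $\min(1,\Lambda/e)$. If no draw is accepted, return $\bot$.

The first lemma limits how much any $w$ can gain from the nonconvexity of the core.

**Lemma 2.** *Suppose $|T|\le m$ and (T1) holds. Let $z:=X_T(\vartheta-\hat\vartheta)+u_1$. Then $\|u_1\|^2\le2mL$, and for every $b\in\mathbb R^n$,*
$$\mathbb E_\nu\,e^{-\langle z,b\rangle-\|b\|^2/2}\le e^{O(mL)},\qquad \mathbb E_\nu\,e^{\|z\|^2/4}\le e^{O(mL)} .$$

*Proof.* The bound on $u_1$ follows from $G\succeq\frac12I$. Since $r$ is orthogonal to $X_T$, we have
$$\nu(d\vartheta)=Z_T^{-1}e^{-\|X_T(\vartheta-\hat\vartheta)\|^2/2}\,\pi(d\vartheta)$$
for a normalizing constant $Z_T$. Integrating over the unit cube centered at $\hat\vartheta$ gives $Z_T\ge e^{-\lambda\|\hat\vartheta\|_1-O(mL)}$.

Let $\omega:=(\delta_0+\mathrm{Leb})^{\otimes T}$, so that $\pi(d\vartheta)\le\lambda^me^{-\lambda\|\vartheta\|_1}\omega(d\vartheta)$. Because $X_T^\top u_1=\lambda\,\mathrm{sign}(\hat\vartheta)$,
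$$\lambda\|\vartheta\|_1\ge\lambda\|\hat\vartheta\|_1+\langle u_1,X_T(\vartheta-\hat\vartheta)\rangle .$$
Completing the square gives $\nu(d\vartheta)\le e^{O(mL)}e^{-\|z\|^2/2}\omega(d\vartheta)$.

Both expectations are therefore at most $e^{O(mL)}\sup_{c}\int e^{-\|X_T\vartheta+c\|^2/4}\,d\omega$. Summing over supports, this integral is at most $\sum_{S\subseteq T}(8\pi)^{|S|/2}\le7^m$. ∎

The next lemma is the main step. It holds for all $w$, however dense.

**Lemma 3.** *Suppose Steps 1 and 2 succeed, $u_1$ satisfies (T3), and*
$$|x_j^\top X_T(\hat\vartheta-\bar\vartheta)|\le2\epsilon\lambda\quad\text{for all }j\notin T.\tag{7}$$
*Then $\mathbb E_\nu\big(\Lambda(\vartheta,w)-e\big)_+\le e^{1-L}$ for every $w\in\mathbb R^{T^c}$.*

*Proof.* Let $b:=X_{T^c}w$ and $h:=X_T^\top b$. Then
$$\log\Lambda=\langle y-X_T\vartheta,b\rangle-\tfrac12\|b\|^2-(1-\epsilon)\lambda\|w\|_1 .$$

*Case 1: $\|w\|_1>mL^{3/2}$.* Write $y-X_T\vartheta=r+u_1-z$. Step 1 and (T3) give $\langle r+u_1,b\rangle\le(1-3\epsilon)\lambda\|w\|_1$. By Lemma 2,
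$$\mathbb E_\nu\Lambda\le e^{O(mL)-2\epsilon\lambda\|w\|_1}\le e^{-L}.$$

*Case 2: $\|w\|_1\le mL^{3/2}$.* Write $y-X_T\vartheta=r+X_T(\hat\vartheta-\bar\vartheta)+X_T(\bar\vartheta-\vartheta)$. By Step 1 and (7),
$$\log\Lambda\le-\epsilon\lambda\|w\|_1-\tfrac12\|b\|^2+\langle h,\bar\vartheta-\vartheta\rangle .$$
Applying (5) and $V\le L$,
$$\tfrac1L\log\mathbb E_\nu\Lambda^L\le-\epsilon\lambda\|w\|_1-\tfrac12\|b\|^2+L^2\|h\|^2 .\tag{8}$$
By (T1) and (T2),
$$\|h\|^2=\alpha\|b\|^2+b^\top Hb\le\frac{2m}{n}\|b\|^2+\frac{L\sqrt m}{n}\|w\|_1^2 .$$
With (6), this gives $L^2\|h\|^2\le2L^{-3}\|b\|^2+L^{-1/2}\|w\|_1$. So the right side of (8) is nonpositive, and $\mathbb E_\nu\Lambda^L\le1$. The claim follows from $(\Lambda-e)_+\le e^{1-L}\Lambda^L$. ∎

**Proposition 1.** *Algorithm 1 is $\delta$-certified. If it reaches Step 4, it abstains with probability at most $\delta/2$.*

*Proof.* Fix any input. Replacing all draws from $\nu$ by exact ones changes the output law by at most $(L^2+1)e^{-L}$. Steps 1 and 2 and the test on $u_1$ are deterministic. We may assume that they succeed, since otherwise the output is always $\bot$.

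Suppose (7) fails for some $j$. Then (T3) requires $|\langle X_T^\top x_j,\vartheta^0-\bar\vartheta\rangle|\ge\epsilon\lambda$. However,
$$\|X_T^\top x_j\|^2=\alpha\|x_j\|^2+x_j^\top Hx_j\le5L^{-4}.$$
So by (5), test (T3) passes with probability at most $2e^{-\epsilon^2L^3/20}\le e^{-L}$, and (4) holds.

Suppose instead that (7) holds. An accepted draw has law proportional to $\min(\Lambda,e)\cdot(\nu\otimes Q)$. By Lemma 3, its total variation distance from the posterior is at most
$$\frac{\mathbb E_{\nu\otimes Q}(\Lambda-e)_+}{\mathbb E_{\nu\otimes Q}\Lambda}\le\frac{e^{1-L}}{Q(\{0\})}\le e^{1+2/\epsilon-L}.$$
Thus (4) holds in this case too.

Finally, on every input each trial in Step 4 accepts with probability at least $Q(\{0\})/e$. This proves the second claim. ∎

### 3.3 The tests pass on Gaussian designs

Let $\theta^\star$ be fixed, with support $S^\star$ of size at most $k$, where $k\ge1$. Assume
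$$n\ge M_+^{3/2}L^{10},\qquad M_+:=k+de^{-(1-6\epsilon)^2\lambda^2/2},\tag{9}$$
so that $m\ge M_+L^3$. Let $a:=X^\top\xi$. Given $\xi$, its entries are i.i.d. $\mathcal N(0,\|\xi\|^2/n)$. By Fact 1 and Chernoff bounds, the following event $\mathcal E$ has probability $1-O(de^{-L})$:

- $X$ is $(\eta,2m)$-RIP with $\eta=O(\sqrt{mL/n})=O(L^{-2})$.
- $\big|\|\xi\|^2-n\big|\le\epsilon n$ and $\|a\|_\infty=O(\sqrt L)$.
- At most $O(M_++L)$ indices have $|a_j|>(1-5\epsilon)\lambda$.

**Lemma 4.** *On $\mathcal E$, Step 1 succeeds and (T1) holds.*

*Proof.* Suppose OMP performs $t$ steps, where $12k\le t\le m+1$. Let $r_t$ be its residual, and let $U_t$ be the union of $S^\star$ and the selected indices. Since $r_t-\xi$ lies in the span of $X_{U_t}$,
$$\|r_t\|^2=\|\xi\|^2-\|P_{U_t}\xi\|^2+\|P_{U_t}r_t\|^2.\tag{10}$$

Take $U=U_{12k}$. The first $12k$ steps coincide with a run of OMP on $X_U$ and $P_Uy=X\theta^\star+P_U\xi$. Fact 2 gives $\|P_Ur_{12k}\|^2=O(\|P_U\xi\|^2)=O(kL)$. Each later step lowers the squared residual by at least $(1-4\epsilon)^2\lambda^2/(1+\eta)$. Hence
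$$\|r_t\|^2\le\|\xi\|^2+O(kL)-\frac{t(1-4\epsilon)^2\lambda^2}{1+\eta}.$$
On the other hand, (10) and $\mathcal E$ give
$$\|r_t\|^2\ge\|\xi\|^2-\frac{\|a_{U_t}\|^2}{1-\eta}\ge\|\xi\|^2-\frac{t(1-5\epsilon)^2\lambda^2}{1-\eta}-O(M_+L^2).$$
Comparing the two bounds, $t=O(M_+L^2/\epsilon)\le m$. So Step 1 succeeds, and RIP implies (T1). ∎

A union bound over all possible $T$ is too wasteful for the remaining tests. We use instead the fact that deleting an unselected column does not change the run of OMP.

**Lemma 5.** *With probability $1-O(d^2e^{-L})$, the event $\mathcal E$ and the tests (T2) and (T3) all hold.*

*Proof.* Define $\tilde x_j:=x_j-\theta_j^\star\xi/n$. It has law $\mathcal N(0,v_jI/n)$, where $v_j:=1+(\theta_j^\star)^2/n$.

Fix $i,j$, possibly equal. The pair $(\tilde x_i,\tilde x_j)$ is uncorrelated with $y$ and with all columns other than $i,j$. By joint Gaussianity, it is independent of them. Run the algorithm with columns $i,j$ deleted, using the same parameters and coins, and set to zero any of $r,H,u_1,u_2$ that this run does not define. These four objects are independent of $(\tilde x_i,\tilde x_j)$. If $i,j\notin T$ in the true run, then each object that the true run defines agrees with its counterpart.

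A union bound therefore gives, with probability $1-O(d^2e^{-L})$, for all $i,j\notin T$,
$$|\tilde x_j^\top u|=O\Big(\sqrt{v_jL/n}\,\|u\|\Big)\quad\text{for }u\in\{r,u_1,u_2\},\tag{11}$$
$$|\tilde x_i^\top H\tilde x_j|=O\Big(\sqrt{v_iv_j}\,\big(\|H\|_F\sqrt L+\|H\|L\big)/n\Big).\tag{12}$$
For (12), apply Fact 1 to the isotropic vectors $\tilde x_i/\sqrt{v_i}\pm\tilde x_j/\sqrt{v_j}$, using $\mathrm{tr}H=0$. From now on, work on $\mathcal E$ as well.

*Unselected coefficients are small.* The vector $r-\xi$ lies in the span of $X_{T\cup S^\star}$, and $\|X^\top(r-\xi)\|_\infty=O(\sqrt L)$. By RIP, $\|r-\xi\|=O(\sqrt{mL})$. Hence $\|r\|\le2\sqrt n$ and $\xi^\top r\ge n/2$. For $j\notin T$, Step 1 and (11) give
$$\tfrac12|\theta^\star_j|\le|x_j^\top r-\tilde x_j^\top r|\le\lambda+O(\sqrt L)\big(1+|\theta_j^\star|/\sqrt n\big).$$
So $|\theta_j^\star|=O(\sqrt L)$ and $v_j\le2$.

*Test (T2).* Expand
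$$x_i^\top Hx_j=\tilde x_i^\top H\tilde x_j+\frac{\theta^\star_j}{n}x_i^\top H\xi+\frac{\theta_i^\star}{n}x_j^\top H\xi-\frac{\theta_i^\star\theta_j^\star}{n^2}\xi^\top H\xi .$$
We have $\|H\|_F\le2\sqrt m$, $\|H\|\le2$ and $m\ge L$. So the first term is $O(\sqrt{mL}/n)$ by (12). RIP gives $\|X_T^\top x_i\|\le\eta$, and therefore
$$|x_i^\top H\xi|\le\eta\|a_T\|+\alpha|a_i|=O(\sqrt m),\qquad|\xi^\top H\xi|\le\|a_T\|^2+\alpha\|\xi\|^2=O(mL).$$
All four terms are thus $O(\sqrt{mL}/n)$, which proves (T2).

*Test (T3).* We have $u_2=u_1-z$, where $z$ is evaluated at $\vartheta^0$. By Lemma 2 and Markov's inequality, $\|u_1\|,\|u_2\|=O(\sqrt{mL})$ except with probability $2e^{-L}$. Both vectors lie in the span of $X_T$. So for $u\in\{u_1,u_2\}$,
$$|x_j^\top u|\le|\tilde x_j^\top u|+\frac{|\theta_j^\star|}{n}\|P_T\xi\|\|u\|=O\Big(L\sqrt{\frac mn}+\frac{mL^{3/2}}{n}\Big)\le\epsilon\lambda .\qquad∎$$

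### 3.4 Proof of Theorem 3

**Theorem 3.** *Fix $\zeta\in(0,1)$. Let the slab be Laplace with $1\le\lambda\le\sqrt{A\log d}$, let $d^{-A}\le q\le1/d$, and let $\delta\in(0,\frac12)$. There is a polynomial-time $\delta$-certified sampler with the following property. For every $k\ge1$ and every $k$-sparse $\theta^\star$, it abstains with probability at most $\delta$ under Model 1, provided that*
$$n\ge C\big(k+de^{-(1-\zeta)\lambda^2/2}\big)^{3/2}\log^{10}(d/\delta)$$
*for a constant $C=C(A,\zeta)$.*

*Proof.* Use Algorithm 1 with $\epsilon=\zeta/12$. It performs polynomially many matrix operations and at most $L^2+1$ calls to Lemma 1. It is $\delta$-certified by Proposition 1.

Since $(1-6\epsilon)^2\ge1-\zeta$, condition (9) holds. By Lemmas 4 and 5, the algorithm reaches Step 4 with probability at least $1-\delta/2$. Proposition 1 bounds the remaining probability of abstaining. ∎

Taking $\zeta=\frac12$ gives the first part of Theorem 2.

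## 4 Lower bounds for certified sampling

Section 4.1 constructs the sparse twin. Section 4.2 compares the posterior under the null and planted hypotheses, and Section 4.3 draws the conclusions. In this section $d\to\infty$, constants may depend on $A$, and "with high probability" means with probability $1-o(1)$.

### 4.1 Sparse twins

**Lemma 6.** *Let $p$ be prime, $m=p^2+p+1$, and $1\le\kappa\le p$. There is a randomized polynomial-time map that takes $B\in\{\pm1\}^{m\times D}$ and a fixed $X_T\in\mathbb R^{n\times m}$ with $\|X_T\|\le2$, and outputs $X_W\in\mathbb R^{n\times D}$ with the following properties.*

1. *Under the null hypothesis, the entries of $X_W$ are i.i.d. $\mathcal N(0,\frac1n)$.*
2. *Under the planted hypothesis, there is a vector $v=(v_T,v_W)$, determined by $(R,S)$, with*
$$\mathrm{nnz}(v)\le\kappa(p+1)+s,\quad\|v_T\|_1\le m,\quad\|v_T\|^2\le\frac{2p^3}{\kappa},\quad\|v_W\|^2\le\frac{2\pi np^3}{\kappa^2s}.$$
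*Given $(R,S)$, the error $\Delta:=X_Tv_T+X_Wv_W-X_T\mathbf 1$ has mean zero and covariance at most $\frac{\|v_W\|^2}{n}I$.*

*Proof.* Let $N$ be the point–line incidence matrix of the projective plane of order $p$. Its rows and columns sum to $p+1$, and $NN^\top=N^\top N=pI+\mathbf 1\mathbf 1^\top$. Define
$$c:=\frac{p+1+\sqrt p}{m},\qquad O:=\frac{c\,\mathbf 1\mathbf 1^\top-N}{\sqrt p}.$$
Since $mc^2-2(p+1)c+1=0$, the matrix $O$ is orthogonal. Also $c\ge1/p$.

Obtain $\tilde B$ by multiplying each entry of $B$ by the absolute value of an independent standard Gaussian. Let $F:=\frac12X_TO$, so that $\|F\|\le1$. With a fresh standard Gaussian matrix $\Gamma$, output
$$X_W:=\frac1{\sqrt n}\Big(F\tilde B+(I-FF^\top)^{1/2}\Gamma\Big).\tag{13}$$
Under the null hypothesis $\tilde B$ is standard Gaussian, which proves the first claim.

Under the planted hypothesis, set
$$v_T:=\frac{N\mathbf 1_R}{c\kappa},\qquad v_W:=\frac{\sqrt{2\pi np}}{c\kappa s}\,\mathbf 1_S .$$
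The vector $\tilde B\mathbf 1_S$ has mean $s\sqrt{2/\pi}\,\mathbf 1_R$ and covariance at most $sI$. Hence
$$\mathbb E\,X_Wv_W=\frac{\sqrt p}{c\kappa}X_TO\mathbf 1_R=X_T(\mathbf 1-v_T),$$
and (13) gives the covariance bound.

The $\kappa$ lines in $R$ cover at most $\kappa(p+1)$ points. Moreover $\|N\mathbf 1_R\|_1=\kappa(p+1)$ and $\|N\mathbf 1_R\|^2=p\kappa+\kappa^2$. The bounds on $v$ follow from $c\ge(p+1)/m$ and $c\ge1/p$. ∎

### 4.2 The posterior under the two hypotheses

Let $g:=\log^2d$. We treat two instances of Model 1 together. Each comes with a number $M$ and a reference point $\theta^\circ$.

**Setting D (diffuse slab).** The slab is Laplace with $\lambda\le1$, or Gaussian with $\lambda\le1/g$. We have $q=k/d$ with $1\le k\le n/g^3$, and $\theta^\star\sim\pi$. Set $M:=d$ and $\theta^\circ:=\theta^\star$.

**Setting L (Laplace slab).** The slab is Laplace with $\lambda\ge1$, and $q\le1/d$. For some $1\le k\le d$, the first $\min(k,\lfloor n/g^2\rfloor)$ entries of $\theta^\star$ equal $\lambda-1$, and the rest vanish. Set $M:=k+de^{-(\lambda+4)^2/2}$ and $\theta^\circ:=0$.

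In both settings, assume
$$d^{1/A}\le n\le\frac{\min\big(M^{3/2},\sqrt{Md}\big)}{\log^{17}d}.\tag{14}$$
Let $c_0>0$ be a small constant and $m_0:=c_0\min(M,n/g^2)$. By Bertrand's postulate, there is a prime $p$ with $m:=p^2+p+1\in[m_0/8,m_0]$. Define
$$D:=\lfloor d/2\rfloor,\qquad\kappa:=\lfloor p/g\rfloor,\qquad s:=\big\lfloor\min(m,\sqrt d)/g\big\rfloor .$$
Since $m=\Omega(n^{2/3})$, these parameters satisfy the hypotheses of Conjecture 1.

As $M\le2d$, condition (14) also gives $n\log^{17}d\le2d$. Checking each of the two possible values of $m_0$, we obtain
$$ng^3=o\big(\min(m^{3/2},\sqrt{md})\big).\tag{15}$$
Finally, let
$$r:=y-X\theta^\circ,\qquad\mathcal G:=\{\theta:\ \ell(\theta)\le\ell(\theta^\circ)+m/2\}.$$
Let $W$ consist of the last $D$ indices where $\theta^\star$ vanishes. There are enough such indices with high probability.

**Lemma 7.** *Under Model 1, the following hold with high probability.*

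1. *$X$ is $(\frac12,n/g)$-RIP, $\|r\|^2\le2n$, and $\|X^\top r\|_\infty^2=O(\log d)$.*
2. *At least $m$ indices $j\notin W$ satisfy $x_j^\top r\ge\lambda+3$.*
3. *$\pi(\mathcal G\mid X,y)=1-o(1)$.*

*Proof.* In Setting D we have $r=\xi$. In Setting L we have $r=\xi+X\theta^\star$ with $\|\theta^\star\|^2=o(n)$, and Bernstein's inequality gives, with high probability,
$$\|X^\top X\theta^\star-\theta^\star\|_\infty=O\big(\|\theta^\star\|\sqrt{\log(d)/n}\big)=o(1).\tag{16}$$
The first claim now follows from Fact 1 and Gaussian tail bounds.

Given $\xi$, the numbers $x_j^\top\xi$ are independent centered Gaussians. Their variance is $1+o(1/\log d)$ with high probability. In Setting D, each exceeds $4$ with constant probability. In Setting L, by (16), a signal index satisfies the second claim if $x_j^\top\xi\ge5$, which has constant probability. Any other index does so if $x_j^\top\xi\ge\lambda+3.1$, which has probability $\Omega(e^{-(\lambda+4)^2/2})$. A Chernoff bound proves the second claim for small enough $c_0$.

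For the third claim, let $t:=6k+\log d$ in Setting D and $t:=\log d$ in Setting L. We first show that the posterior mass of $\{\mathrm{nnz}(\theta)>t\}$ is $o(1)$ with high probability. In Setting D, its expectation is the prior mass of that event, which is $o(1)$. In Setting L, for any $X$ satisfying (16),
$$\mathbb E_\xi\,e^{\ell(\theta)-\ell(0)}=e^{\langle X^\top X\theta^\star,\theta\rangle}\le e^{(\lambda-1/2)\|\theta\|_1}.$$
Also $Z\ge(1-q)^de^{\ell(0)}\ge e^{\ell(0)}/4$ and $\int e^{(\lambda-1/2)|u|}\mu(du)=2\lambda$. Therefore
$$\mathbb E_\xi\,\pi\big(\mathrm{nnz}(\theta)>t\mid X,y\big)\le4\sum_{j>t}\frac{(2\lambda)^j}{j!}=o(1).$$

With high probability $\mathrm{nnz}(\theta^\circ)\le t$ as well. If $u:=\theta-\theta^\circ$ is $2t$-sparse, the first claim gives
$$\ell(\theta)-\ell(\theta^\circ)\le\sqrt{2t}\,\|X^\top r\|_\infty\|u\|-\tfrac14\|u\|^2=O(t\log d)=o(m).$$
So every such $\theta$ lies in $\mathcal G$. ∎

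**The reduction.** Given $B$, generate $\theta^\star$, $\xi$ and the columns outside $W$ according to Model 1. These determine $y$ and $r$. Let $T$ consist of the first $m$ indices outside $W$ with $x_j^\top r\ge\lambda+3$. Generate $X_W$ from $(B,X_T)$ by Lemma 6. If $W$ or $T$ does not exist, or if $\|X_T\|>2$, complete the design with fresh Gaussian columns instead.

Under the null hypothesis, $(\theta^\star,X,y)$ follows Model 1 exactly. The variables $(\theta^\star,\xi,X_{W^c})$ have the same law under both hypotheses. So by Lemma 7, the fallback has probability $o(1)$ under both.

**Lemma 8.** *Under the planted hypothesis, with high probability there is a vector $\theta'$ such that*
$$\mathrm{nnz}(\theta')=o(m/\log d),\qquad\ell(\theta')\ge\ell(\theta^\circ)+(\lambda+1-o(1))m .$$
*Moreover, $\log Z\ge\ell(\theta^\circ)+(1-o(1))m$ and $\pi(\mathcal G\mid X,y)=o(1)$.*

*Proof.* Take $v$ from Lemma 6, and let $\theta':=\theta^\circ+v$. By our choice of $\kappa$ and $s$, and by (15),
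$$\mathrm{nnz}(v)=O(m/g),\qquad\|v_T\|^2=O(mg),\qquad\|v_W\|^2=O\Big(\frac{m\,ng^3}{\min(m^{3/2},\sqrt{md})}\Big)=o(m).$$
Together with $\mathrm{nnz}(\theta^\circ)\le t$, this proves the sparsity claim.

We have $Xv=X_T\mathbf 1+\Delta$. Since $\|r\|^2\le2n$, Lemma 6 and Chebyshev's inequality give $\|\Delta\|^2=o(m)$ and $|\langle r,\Delta\rangle|=o(m)$ with high probability. By the choice of $T$,
$$\ell(\theta')-\ell(\theta^\circ)=\langle r,Xv\rangle-\tfrac12\|Xv\|^2\ge(\lambda+3)m-2m-o(m).$$

Let $\mathcal B$ be the set of vectors with the same support as $\theta'$ and within $\ell_\infty$ distance $d^{-2}$ of it. By (13), all columns of $X$ have norm $O(1)$ with high probability. So $\ell$ varies by $o(1)$ on $\mathcal B$.

We now bound $\pi(\mathcal B)$ from below. The zero coordinates contribute at least $(1-q)^d=e^{-o(m)}$. Each nonzero coordinate contributes $d^{-O(1)}$ times the exponential factor in the slab density. Hence
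$$\log\pi(\mathcal B)\ge-o(m)-\begin{cases}\lambda\|\theta'\|_1&\text{for the Laplace slab},\\ \lambda^2\|\theta'\|^2&\text{for the Gaussian slab}.\end{cases}$$
The same penalty evaluated at $\theta^\circ$ is zero in Setting L. In Setting D it is $O(t\log d)=o(m)$ with high probability.

For the Laplace slab, $\lambda\|v\|_1\le\lambda m+\lambda\sqrt s\,\|v_W\|=\lambda m+o(m)$. For the Gaussian slab, $\lambda^2\|v\|^2=O(m/g)$. In both cases $\log\pi(\mathcal B)\ge-\lambda m-o(m)$. Integrating over $\mathcal B$ gives the bound on $Z$. Finally,
$$\pi(\mathcal G\mid X,y)\le e^{\ell(\theta^\circ)+m/2}/Z=o(1).\qquad∎$$

### 4.3 Proof of Theorem 4

**Theorem 4.** *Assume Conjecture 1. In Setting D or Setting L, if (14) holds, then every polynomial-time $\delta$-certified sampler abstains with probability at least $1-2\delta-o(1)$ under Model 1.*

*Proof.* Given $B$, apply the reduction, run the sampler, and test whether its output lies in $\mathcal G$. The reduction knows $\theta^\circ$, so this test runs in polynomial time.

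Under the planted hypothesis, (4) and Lemma 8 show that the output lies in $\mathcal G$ with probability at most $\delta+o(1)$. By Conjecture 1, the same is true under the null hypothesis, where the data follow Model 1. There, (4) and Lemma 7 show that the output lies in $\mathbb R^d\setminus\mathcal G$ with probability at most $\delta+o(1)$. With the remaining probability, the output is $\bot$. ∎

Setting D gives the second part of Theorem 1. Setting L with $k\le\sqrt d$ gives the second part of Theorem 2. The reduction also limits two other kinds of certificate.

**Corollary 2.** *Assume Conjecture 1, and consider Setting D with $d^{1/A}\le n\le d/\log^{17}d$. Let $\Psi(X,y)$ be either $\log Z$ or the best subset value*
$$\max_\theta\ \big\{\ell(\theta)-5\log(d)\,\mathrm{nnz}(\theta)\big\}.$$
*If $\hat\Psi$ is computable in polynomial time and $\hat\Psi\ge\Psi$ on every input, then with high probability under Model 1,*
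$$\hat\Psi-\Psi=\Omega\big(n/\log^4d\big).$$

*Proof.* Under the planted hypothesis, Lemma 8 gives $\hat\Psi\ge\Psi\ge\ell(\theta^\star)+0.9m$ with high probability. By Conjecture 1, the same lower bound holds for $\hat\Psi$ under Model 1. Since $m=\Theta(n/\log^4d)$, it remains to show that $\Psi\le\ell(\theta^\star)+0.6m$ with high probability under Model 1.

For $\log Z$, this follows from $\pi(\mathcal G\mid X,y)=1-o(1)$. For the best subset value, chi-squared tails and a union bound give $\frac12\|P_U\xi\|^2\le5|U|\log d$ for all $U\subseteq[d]$. With $U=\mathrm{supp}(\theta)\cup\mathrm{supp}(\theta^\star)$, we have $\ell(\theta)-\ell(\theta^\star)\le\frac12\|P_U\xi\|^2$. Hence $\Psi\le\ell(\theta^\star)+5\log(d)\,\mathrm{nnz}(\theta^\star)=\ell(\theta^\star)+o(m)$. ∎
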